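\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\rd}{\mathtt{r}}
\newcommand{\wt}{\mathtt{w}}
\newcommand{\threads}{\mathcal{T}}
\newcommand{\mems}{\mathcal{X}}
\newcommand{\rfeq}{\equiv_{\mathsf{rf}}}
\newcommand{\kslice}[1]{\rightsquigarrow^{(#1)}_{s}}
\newcommand{\kply}[1]{\rightsquigarrow^{(#1)}_{p}}
\newcommand{\ksym}[1]{\leftrightsquigarrow^{(#1)}}
\newcommand{\pre}[2]{\mathsf{Pre}_{#2}(#1)}
\newcommand{\post}[2]{\mathsf{Post}_{#2}(#1)}
\newcommand{\ply}{\mathsf{ply}}
\newcommand{\Sch}{\mathsf{Sch}}
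\newcommand{\Lnext}{L_{\mathsf{next}}}
\newcommand{\Fib}{\mathrm{Fib}}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\Right}{\mathsf{Right}}
\newcommand{\inc}{\mathtt{inc}}
\newcommand{\zero}{\mathtt{zero}}
\newcommand{\ts}{\mathtt{s}}
\newcommand{\tq}{\mathtt{q}}
\newcommand{\ta}{\mathtt{a}}
\newcommand{\tp}{\mathtt{p}}

\title{Bounded-Ply Reorderings for Predictive Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictive monitor reads one run $\sigma$ of a concurrent program and decides
whether some sound reordering of $\sigma$ meets a specification. Farzan and
Mathur recently showed that, for fixed sets of threads and memory locations,
constant space suffices for every regular specification if the reordering must
be a concatenation of $k+1$ subsequences, or \emph{slices}, of $\sigma$.

Such a reordering steps backwards in $\sigma$ at most $k$ times. We allow any
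number of backward steps, provided that at most $k$ of them cross any one point
of $\sigma$, and call the result a \emph{$k$-ply reordering}. Ply~$1$ already
yields predictions that no fixed number of slices does.

We prove three results. First, predictive monitoring modulo $k$-ply reorderings
takes constant space for every regular specification. Second, this hierarchy
cannot be outgrown when specifications may read finite tags carried by events:
every sound, length-preserving predictor that has constant-space monitors for
all such specifications lies within one of its levels. We characterize these
predictors exactly. Third, we determine the worst-case space of deterministic
one-pass monitors, for both slices and ply. With $T\ge3$ threads, $X\ge6$
locations and $k\ge1$ fixed, it is $\Theta(m^{2k+1})$ bits for an $m$-state
specification, where the previous bound for slices was $O(m^{(k+1)m})$. When all
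four parameters grow, its logarithm is asymptotic to
$2k\log m+T\log k+2kX\log\phi$, where $\phi$ is the golden ratio.
\end{abstract}

\section{Introduction}\label{sec:intro}

Whether a test of a concurrent program exposes a bug often depends on the
scheduler. \emph{Predictive monitoring} reduces this dependence. Given an
observed run $\sigma$ and a language $L$ of interesting runs, it searches for a
reordering of $\sigma$ that belongs to $L$ and that the program could also have
produced. The relation that says which reorderings are searched is called a
\emph{predictor}. Since runs are long, one wants to do the search in one pass,
with memory that does not depend on the length of $\sigma$.

The two classical predictors do not allow this. Reads-from equivalence $\rfeq$,
which admits every reordering that keeps the order of each thread and the
source of each read, needs linear space even to decide whether two events can
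be flipped~\cite{FM24}. Trace equivalence~\cite{Maz87} admits fewer
reorderings, yet it too needs unbounded space for some regular specifications.
Farzan and Mathur~\cite{FM26} found a way around both obstacles. A run
$\rho\rfeq\sigma$ is a \emph{$k$-sliced reordering} of $\sigma$ if it is a
concatenation of $k+1$ subsequences of $\sigma$. These predictors increase to
$\rfeq$ as $k$ grows, and the main theorem of~\cite{FM26} (Theorem~7.4 there)
states that the runs with a $k$-sliced reordering in a regular language again
form a regular language. For $T$ threads, $X$ memory locations and a
deterministic specification with $m$ states, their automaton gives a monitor
with
\begin{equation}\label{eq:old}
  O\big(m^{(k+1)m}\cdot(k+2)^{T+X}\cdot4^{(k+1)X}\big)
\end{equation}
bits of memory. This paper addresses the following question.
\begin{quote}
\emph{Which predictors can be monitored in constant space against all regular
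specifications, and how much space do they need?}
\end{quote}

An example shows what slices miss. Two threads repeatedly execute the
transactions $ab$ and $cde$, where
\[
  a=\ev{t_1,\rd(y)},\quad b=\ev{t_1,\wt(x)},\qquad
  c=\ev{t_2,\rd(y)},\quad d=\ev{t_2,\rd(x)},\quad e=\ev{t_2,\wt(y)}.
\]
In the run $(acbde)^n$ the transactions overlap slightly in every round.
Exchanging $c$ and $b$ in each round gives the serial run $(abcde)^n$, and no
other serial run is equivalent. Each exchange costs a new slice, so every fixed
number of slices fails once $n$ is large. Yet a monitor has no reason to
remember an exchange after its round is over.

This suggests charging for backward steps only while they are in progress.
A \emph{drop} is a pair of consecutive events of $\rho$ that occur in the
opposite order in $\sigma$. A $k$-sliced reordering has at most $k$ drops in
total. We weaken this as follows.
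\begin{quote}
\textbf{$k$-ply reordering.} A run $\rho\rfeq\sigma$ is a $k$-ply reordering of
$\sigma$ if, for every factorization $\sigma=uv$, at most $k$ drops lead from an
event of $v$ to an event of $u$.
\end{quote}
The serial run above has ply~$1$ for every $n$. Our results strengthen the
theorem of Farzan and Mathur in three ways.

\myparagraph{A larger predictor}
The runs with a $k$-ply reordering in a regular language form a regular language
(Theorem~\ref{thm:upper}). For a specification given by an $m$-state
nondeterministic automaton, the monitor uses at most
\begin{equation}\label{eq:new}
  N(k,m,T,X)=2\,m^{2k+1}\,(k+1)^{T}\,
  \Big(\tfrac12(k+2)^2\,\Fib_{2k+3}\Big)^{X}
\end{equation}
bits, where $\Fib_1=\Fib_2=1,\ \Fib_3=2,\dots$ are the Fibonacci numbers. The
same bound holds for $k$ slices. Compared with~\eqref{eq:old}, the dependence on
$m$ falls from exponential to polynomial, and the base of the exponential in
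$kX$ falls from $4$ to $\phi^2\approx2.618$, where $\phi=(1+\sqrt5)/2$.

\myparagraph{A converse}
Let events carry tags from a finite set, such as program locations, which the
specification may read and the predictor ignores. Our monitors handle such
specifications at no extra cost. We show that an \emph{arbitrary} predictor
$R\subseteq{\rfeq}$ has constant-space monitors for all tagged regular
specifications if and only if it has one for a single fixed specification, and
that $R$ then has bounded ply (Theorem~\ref{thm:converse}). No definability or
closure assumption is made on $R$. Tags can be traded for a closure assumption,
but the converse is false with neither (Section~\ref{sec:untagged}).

\myparagraph{Optimal space}
For $k\ge1$, $T\ge3$, $X\ge6$ and $m$ above an absolute constant, we prove a
lower bound on deterministic one-pass monitors that holds for $k$ slices, for
ply $k$, and for every predictor between them (Theorem~\ref{thm:lower}). It uses
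no tags. It matches~\eqref{eq:new} in the exponent $2k+1$ and, as the parameters
grow, in the leading constant of all three terms of $\log N$
(Corollary~\ref{cor:tight}). Farzan and Mathur single out the dependence on
threads and locations as a possible bottleneck. In the worst case it is
unavoidable.

\medskip
The quantity we call ply has close relatives in trace theory~\cite{Has91,MU19}
and in the study of permutations~\cite{ALR05}, and our upper bound uses the
classical method of crossing sequences~\cite{Hen65}. Section~\ref{sec:related}
says what is taken from each.

\myparagraph{Organization}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:ply} defines ply
and compares it with slices. Section~\ref{sec:upper} builds the monitor,
Section~\ref{sec:converse} proves the converse, and Section~\ref{sec:lower}
proves the space lower bound. Section~\ref{sec:discussion} treats post-images
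and the role of tags. Related work and open problems follow in
Sections~\ref{sec:related} and~\ref{sec:conclusion}. The lemmas of
Sections~\ref{sec:upper} and~\ref{sec:lower} are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Modeling runs}

\myparagraph{Runs and events}
We use the model of~\cite{FM26}. Fix nonempty finite sets $\threads$ of threads
and $\mems$ of locations, of sizes $T$ and $X$. The alphabet $\Sigma$ consists of
the letters $\ev{t,\rd(x)}$ and $\ev{t,\wt(x)}$ for $t\in\threads$ and
$x\in\mems$. A \emph{run} is a word over $\Sigma$, and its \emph{events} are its
occurrences of letters. The \emph{source} of a read of $x$ is the nearest
earlier write to $x$. A read without a source is an \emph{orphan}.

\myparagraph{Reads-from equivalence}
A permutation $\rho$ of the events of $\sigma$ is \emph{consistent} with $\sigma$
if it keeps the events of each thread in order, gives each read the same source,
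and leaves orphans as orphans. We write $\sigma\rfeq\rho$ if the word $\rho$ is
spelled by such a permutation. The permutation is then unique, because it
matches the $i$th event of thread $t$ in $\sigma$ with the $i$th event of $t$ in
$\rho$. We regard matched events as the same event.

\subsection{Predictors and monitors}

\myparagraph{Predictors}
A \emph{predictor} is any relation $R\subseteq{\rfeq}$. These are the sound,
length-preserving reordering relations of~\cite{FM26}. The pre-image and
post-image of a language $L$ are
\[
  \pre{L}{R}=\{\sigma\mid\exists\rho\in L:(\sigma,\rho)\in R\},
  \qquad \post{L}{R}=\pre{L}{R^{-1}}.
\]
For $k\ge0$ we write $\sigma\kslice{k}\rho$ if $\sigma\rfeq\rho$ and the events
of $\sigma$ can be partitioned into $k+1$ possibly empty subsequences whose
concatenation is $\rho$.

\myparagraph{Monitors}
Predictive monitoring against $L$ modulo $R$ is the membership problem of
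$\pre{L}{R}$. Unless stated otherwise, a \emph{monitor} is deterministic and
reads its input once. It uses $s$ bits if it has at most $2^s$ memory states
between letters. Thus a language has a constant-space monitor exactly when it is
regular, and an NFA with $N$ states gives a monitor with $N$ bits by the subset
construction. Logarithms are to base~$2$.

\myparagraph{Tags}
For a nonempty finite set $\Gamma$, a \emph{tagged run} is a word over
$\Sigma\times\Gamma$. A predictor relates two tagged runs if it relates the
underlying runs and each event has the same tag in both. The untagged setting is
the case $|\Gamma|=1$.

\begin{definition}[Monitorable predictor]
A predictor $R$ is \emph{monitorable} if $\pre{L}{R}$ is regular for every finite
$\Gamma$ and every regular $L\subseteq(\Sigma\times\Gamma)^*$.
\end{definition}

\section{Reorderings of Bounded Ply}\label{sec:ply}

Let $\rho$ be a permutation of the events of $\sigma$. A \emph{drop} is a pair
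$(f,g)$ such that $g$ immediately follows $f$ in $\rho$ and $g$ precedes $f$ in
$\sigma$. A \emph{cut} is a factorization $\sigma=uv$. The drop $(f,g)$
\emph{crosses} this cut if $f$ is in $v$ and $g$ is in $u$.

\begin{definition}[$k$-ply reordering]
The \emph{ply} of the pair $(\sigma,\rho)$, written $\ply(\sigma,\rho)$, is the
largest number of drops that cross one cut. We write $\sigma\kply{k}\rho$ if
$\sigma\rfeq\rho$ and $\ply(\sigma,\rho)\le k$. A predictor has \emph{bounded
ply} if it is contained in $\kply{k}$ for some $k$.
\end{definition}

Like slices, ply gives a strict hierarchy whose limit is reads-from equivalence.

\begin{proposition}[Graded expressivity]\label{prop:graded}
For every $k$ we have ${\kslice{k}}\subseteq{\kply{k}}\subseteq{\kply{k+1}}$, and
the second inclusion is strict if $T\ge2$. The union of all the $\kply{k}$ is
$\rfeq$.
\end{proposition}

\begin{proof}
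No drop lies within a slice, so a $k$-sliced reordering has at most $k$ drops.
For strictness, let $a,b$ be reads by different threads, and take
$\sigma=a^{k+2}b^{k+2}$ and $\rho=(ab)^{k+2}$. There are $k+1$ drops, and all of
them cross the middle cut. Finally, $\ply(\sigma,\rho)\le|\sigma|$ always holds.
\end{proof}

The gain over slices shows in the predictions themselves, and raising the number
of slices does not make up for it.

\begin{proposition}[Ply versus slices]\label{prop:sep}
If $T\ge2$ and $X\ge2$, there is a regular language $L$ such that
$\pre{L}{\kply{1}}\not\subseteq\pre{L}{\kslice{k}}$ for every $k$.
\end{proposition}

\begin{proof}
With the letters of Section~\ref{sec:intro}, let $L=(ab+cde)^*$ and
$\sigma=(acbde)^n$. The $i$th $d$ reads from the $i$th $b$, and the $(i+1)$st $a$
reads from the $i$th $e$. So the only run in $L$ equivalent to $\sigma$ is
$\rho=(abcde)^n$. Its drops are the $n$ pairs $(b,c)$, one in each round, and
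each crosses only the cut between its two events. Hence $\sigma\kply{1}\rho$,
whereas $\sigma\kslice{k}\rho$ fails for $n>k$.
\end{proof}

\section{Predictive Monitoring Modulo $k$-Ply Reorderings}\label{sec:upper}

Fix $k\ge0$ and an NFA $\aut$ with $m$ states that accepts a language
$L\subseteq(\Sigma\times\Gamma)^*$. We build an NFA for $\pre{L}{\kply{k}}$.

\myparagraph{Overview}
While it reads $\sigma$, the automaton assembles a reordering by inserting each
event among the earlier ones. It marks with \emph{holes} the places where future
events may go. Ply $k$ corresponds to having at most $k+1$ holes at a time.
Unlike slices, holes can be opened and closed any number of times. The automaton
forgets the events themselves. It keeps a \emph{summary}, which says where the
next event may be inserted consistently, and \emph{labels}, which record the
states of $\aut$ at the ends of the holes.

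\myparagraph{Constructions}
A \emph{template} for a run $u$ is a word
\[
  \tau=B_0\,\Box_0\,B_1\,\Box_1\cdots B_d\,\Box_d
\]
in which the $\Box_j$ are holes and $B_0\cdots B_d$ is a permutation of the
events of $u$. The $B_j$ may be empty. To \emph{split} a hole with an event $e$
is to replace it by $\Box\,e\,\Box$.

A \emph{construction} for $\sigma=e_1\cdots e_n$ is a sequence of templates
$\tau_0,\dots,\tau_n$. The template $\tau_0$ consists of holes only, and $\tau_i$
arises from $\tau_{i-1}$ by splitting one hole with $e_i$ and then deleting some
holes, possibly none and never the last. The \emph{result} is $\tau_n$ with its
holes erased. A construction is \emph{$k$-bounded} if every $\tau_i$ has at most
$k+1$ holes.

\begin{lemma}\label{lem:construction}
A permutation $\rho$ of the events of $\sigma$ is the result of a $k$-bounded
construction if and only if $\ply(\sigma,\rho)\le k$.
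\end{lemma}

\myparagraph{Checking consistency}
Let $\tau$ be a template for $u$. An \emph{$x$-zone} is a maximal nonempty set of
holes no two of which are separated by an access to $x$. It is \emph{free} if the
first access to $x$ on its right is a write or does not exist. The
\emph{summary} of $\tau$ consists of its number of holes and the following data,
for each thread $t$ and location $x$:
\begin{itemize}
\item $O_t$, the set of holes with no event of $t$ on their right;
\item $V_x$, the set of holes whose nearest write to $x$ on the left is the last
write to $x$ in $u$, or the set of all holes if $u$ has no write to $x$;
\item $Z_x$, the set of free $x$-zones.
\end{itemize}
Splitting a hole with an event $e=\ev{t,op(x)}$ is \emph{legal} if the hole is in
$O_t$ and, in addition, it is in $V_x$ when $e$ is a read, and in a member of
$Z_x$ when $e$ is a write.

\begin{lemma}\label{lem:legal}
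The result of a construction for $\sigma$ is consistent with $\sigma$ if and only
if all its splits are legal.
\end{lemma}

The summary can be maintained without the template. After a legal split with
$e=\ev{t,op(x)}$, first let both new holes inherit all memberships of the old
one. Then, with $\Right$ the set of holes to the right of $e$, apply these rules.
\begin{enumerate}
\item[(U1)] Set $O_t:=\Right$.
\item[(U2)] If $e$ is a read and some $Z\in Z_x$ contains the new holes, replace
$Z$ by $Z\cap\Right$.
\item[(U3)] If $e$ is a write, let $Z\in Z_x$ contain the new holes. Replace $Z$
by the two zones $Z\setminus\Right$ and $Z\cap\Right$, and set
$V_x:=Z\cap\Right$.
\end{enumerate}
To delete a hole, remove it from every set and discard empty zones.

\begin{lemma}\label{lem:summary}
These rules compute the summary of the new template. Templates with $h$ holes
have at most $h^T\big((1+\binom{h+1}{2})\,\Fib_{2h+1}\big)^X$ different
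summaries.
\end{lemma}

\myparagraph{Checking membership}
Label each hole $\Box_j$ with an \emph{entry} state $p_j$ of $\aut$ and, unless it
is the last hole, with an \emph{exit} state $q_j$. A labelling of the templates of
a construction is \emph{accepting} if it obeys the following rules.
\begin{enumerate}
\item[(M1)] In $\tau_0$, the state $p_0$ is initial and $p_j=q_{j-1}$ for all
$j\ge1$.
\item[(M2)] A split with $e$ uses a transition $r\xrightarrow{e}r'$ of $\aut$. The
left new hole has the old entry, and exit $r$. The right new hole has entry $r'$,
and the old exit if there was one. Other holes keep their labels.
\item[(M3)] A hole is deleted only if its entry equals its exit.
\item[(M4)] In $\tau_n$, the entry of the last hole is final, and the entry of
every other hole equals its exit.
\end{enumerate}

\begin{lemma}\label{lem:labels}
A construction has an accepting labelling if and only if its result is in $L$.
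\end{lemma}

\myparagraph{Putting it together}
Summaries and labels are all that the automaton needs.

\begin{theorem}\label{thm:upper}
Let $k\ge0$, and let $L\subseteq(\Sigma\times\Gamma)^*$ be accepted by an NFA with
$m$ states. Then each of $\pre{L}{\kply{k}}$ and $\pre{L}{\kslice{k}}$ is
accepted by an NFA with at most $N(k,m,T,X)$ states, where $N$ is given
by~\eqref{eq:new}. In particular, $\kply{k}$ is monitorable.
\end{theorem}

\begin{proof}
A state is the summary of a template with at most $k+1$ holes, together with
labels for its holes. Initial states come from templates without events,
labelled as in (M1). On a letter $e$, the automaton chooses a legal split and a
set of holes to delete, leaving at most $k+1$. It updates the summary by
Lemma~\ref{lem:summary} and the labels by (M2) and (M3). Final states are given
by (M4).

Accepting paths on $\sigma$ correspond to $k$-bounded constructions for $\sigma$
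with legal splits and an accepting labelling. By
Lemmas~\ref{lem:construction}, \ref{lem:legal} and~\ref{lem:labels}, one exists
if and only if $\sigma\kply{k}\rho$ for some $\rho\in L$.

For slices, start with exactly $k+1$ holes, and in every step delete the left new
hole and no other. Each event is then appended to one of $B_0,\dots,B_k$, so the
results are exactly the concatenations of $k+1$ subsequences that partition
$\sigma$. Lemmas~\ref{lem:legal} and~\ref{lem:labels} apply as before.

In both cases the number of states is at most
\[
  \sum_{h=1}^{k+1}m^{2h-1}\,h^T
  \Big(\big(1+\tbinom{h+1}{2}\big)\Fib_{2h+1}\Big)^X .
\]
Since $\Fib_{2h+3}\ge2\Fib_{2h+1}$ and $X\ge1$, the sum is at most twice its last
term. Together with $1+\binom{k+2}{2}\le\frac12(k+2)^2$, this
gives~\eqref{eq:new}.
\end{proof}

\begin{corollary}
For fixed $\Sigma$, $k$ and regular $L$, predictive monitoring modulo $k$-ply
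reorderings takes linear time and at most $N(k,m,T,X)$ bits.
\end{corollary}

\section{Which Predictors Can Be Monitored}\label{sec:converse}

We now show that every monitorable predictor has bounded ply. The difficulty is
that a predictor may offer many reorderings of one run, so a reordering of large
ply might never be needed as a witness. We remove this freedom with a
specification that lets the input dictate its witness.

\subsection{Schedules}

Let $\Gamma_0=\threads\cup\{\bot\}$. The \emph{schedule} of a pair
$\sigma\rfeq\rho$ is the run $\sigma$ with each event tagged by the thread of its
successor in $\rho$, and by $\bot$ if it is last in $\rho$. Let $\Sch(R)$ be the
set of schedules of the pairs in $R$. Let $\Lnext$ be the regular language of
$\Gamma_0$-tagged runs in which every tag is the thread of the next letter,
except that the last tag is $\bot$. Then
\[
  \Sch(R)=\pre{\Lnext}{R}.
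\]

\begin{lemma}[Unique witness]\label{lem:unique}
Two words of $\Lnext$ with the same tagged projection on every thread are equal.
\end{lemma}

\begin{proof}
In a nonempty word of $\Lnext$, the thread of the first letter is the unique
thread that performs more events than there are tags naming it. So the
projections determine the first letter. The tag of each letter names the thread
of the next one, which must be the first unused letter in the projection on that
thread.
\end{proof}

The next lemma is the core of the converse. Pumping bounds only a net imbalance
at each cut, but the order within threads turns this into a bound on all the
drops that cross the cut.

\begin{lemma}[Regular sets of schedules]\label{lem:bounded}
Suppose that an NFA with $N$ states accepts only words of $\Sch(\rfeq)$. If it
accepts the schedule of $(\sigma,\rho)$, then $\ply(\sigma,\rho)\le(T-1)N$.
\end{lemma}

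\begin{proof}
For $E\subseteq\threads$ and a tagged word $w$, let $\Delta_E(w)$ be the number of
letters whose tag is in $E$, minus the number of letters whose thread is in $E$.
This is additive under concatenation, each letter contributes at most $1$, and
every schedule has value $0$ or $-1$.

Fix a cut $uv$ of the schedule of $(\sigma,\rho)$, and an accepting path. A factor
read along a cycle of this path can be repeated arbitrarily often without leaving
the language, so its value is $0$. Deleting cycles from the part of the path that
reads $u$ leaves fewer than $N$ letters. Therefore
\begin{equation}\label{eq:imbalance}
  \Delta_E(u)\le N-1\qquad\text{for every }E\subseteq\threads .
\end{equation}

For a drop $(f,g)$ that crosses the cut, let $E_f$ be the set of threads all of
whose events in $u$ precede $f$ in $\rho$. The thread of $f$ is in $E_f$, because
$f$ is in $v$ and $\rho$ keeps each thread in order. The thread of $g$ is not.
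The sets $E_f$ increase along $\rho$, and they are nonempty and proper, so they
take at most $T-1$ values. It suffices to show that each value $E$ is taken by
at most $N$ drops.

Suppose that $c\ge1$ drops take the value $E$. Let $(f,g)$ be the last of them in
$\rho$, and let $\pi$ be the prefix of $\rho$ ending at $f$. Call an event
\emph{outgoing} if its thread is in $E$ and its tag is in $\threads\setminus E$,
and \emph{incoming} if its thread is outside $E$ and its tag is in $E$. Write
$\mathrm{out}(w)$ and $\mathrm{in}(w)$ for the numbers of such events in $w$. We
make three observations.
\begin{itemize}
\item Outgoing and incoming events alternate along $\rho$. Hence
$\mathrm{out}(\pi)\le\mathrm{in}(\pi)+1$.
\item The prefix $\pi$ contains every event of $u$ whose thread is in $E$. It also
contains the first events of the $c$ drops, which are outgoing and lie in $v$.
Hence $\mathrm{out}(\pi)\ge\mathrm{out}(u)+c$.
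\item A thread outside $E$ has an event of $u$ that follows $f$ in $\rho$, so all
its events in $\pi$ belong to $u$. Hence $\mathrm{in}(\pi)\le\mathrm{in}(u)$.
\end{itemize}
The events of $u$ with thread in $E$ precede $f$, so none has tag $\bot$. Thus
$\Delta_E(u)=\mathrm{in}(u)-\mathrm{out}(u)$. The three observations and
\eqref{eq:imbalance} now give $c\le\Delta_E(u)+1\le N$.
\end{proof}

\subsection{The characterization}

\begin{theorem}\label{thm:converse}
A predictor $R$ is monitorable if and only if $\Sch(R)$ is regular. If an NFA with
$N$ states accepts $\Sch(R)$, then $R\subseteq{\kply{k}}$ for $k=(T-1)N$. In
particular, every monitorable predictor has bounded ply.
\end{theorem}

\begin{proof}
If $R$ is monitorable, then $\Sch(R)=\pre{\Lnext}{R}$ is regular. Conversely, let
an NFA with $N$ states accept $\Sch(R)$. Lemma~\ref{lem:bounded} gives
$R\subseteq{\kply{k}}$ for $k=(T-1)N$.

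Let $L\subseteq(\Sigma\times\Gamma)^*$ be regular. A word over
$\Sigma\times\Gamma\times\Gamma_0$ has a \emph{$\Gamma$-part} and a
\emph{$\Gamma_0$-part}, each obtained by erasing the other tag. Let $L'$ consist
of the words whose $\Gamma$-part is in $L$ and whose $\Gamma_0$-part is in
$\Lnext$. Let $K$ consist of the words in $\pre{L'}{\kply{k}}$ whose
$\Gamma_0$-part is in $\Sch(R)$. By Theorem~\ref{thm:upper}, $K$ is regular. We
claim that the $\Gamma$-parts of the words of $K$ are exactly the words of
$\pre{L}{R}$, which is then regular too.

If $(\sigma,\rho)\in R$ and $\rho\in L$, adding the tags of their schedule to
$\sigma$ gives a word of $K$. Conversely, a word of $K$ with $\Gamma$-part
$\sigma$ has two witnesses. One is a reordering $\rho\in L$, and the other is a
reordering $\rho'$ with $(\sigma,\rho')\in R$. With their $\Gamma_0$-tags, both
lie in $\Lnext$. By Lemma~\ref{lem:unique} they are the same reordering, so
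$\sigma\in\pre{L}{R}$.
\end{proof}

A slightly richer specification shows that ply also measures the space needed by
predictors that are not monitorable. Give each event an additional mark in
$\{0,\triangleleft,\triangleright\}$. Let $L_\star$ consist of the words whose
$\Gamma_0$-part is in $\Lnext$ and in which no letter marked $\triangleleft$ is
immediately followed by a letter marked $\triangleright$.

\begin{proposition}\label{prop:fooling}
If a predictor $R$ contains a pair of runs of length $n$ and ply $p$, then every
NFA that agrees with $\pre{L_\star}{R}$ on words of length $n$ has at least $2^p$
states. In particular, a monitor needs $p$ bits on inputs of length $n$.
\end{proposition}

\begin{proof}
Let the pair be $(\sigma,\rho)$, and let $uv$ be a cut of its schedule that is
crossed by drops $(f_1,g_1),\dots,(f_p,g_p)$. For $I,J\subseteq\{1,\dots,p\}$,
form $u_I$ by marking the $g_i$ with $i\in I$ by $\triangleright$, and form $v_J$
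by marking the $f_j$ with $j\in J$ by $\triangleleft$. All other marks are $0$. By
Lemma~\ref{lem:unique}, $\rho$ is the only possible witness for $u_Iv_J$. So
$u_Iv_J\in\pre{L_\star}{R}$ if and only if $I\cap J=\emptyset$.

For each $I$, fix an accepting path on $u_Iv_{\bar I}$, where $\bar I$ is the
complement of $I$. If the paths for $I$ and $I'$ are in the same state at the
cut, then $u_Iv_{\bar I'}$ and $u_{I'}v_{\bar I}$ are accepted, so $I=I'$.
\end{proof}

\section{A Space Lower Bound}\label{sec:lower}

The monitor of Section~\ref{sec:upper} stores a set of labelled summaries. We show
that it must be able to store almost arbitrary such sets, even for slices and
without tags.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. For all $k\ge1$,
$m\ge C$, $T\ge3$ and $X\ge6$, some DFA with at most $m$ states accepts a language
$L\subseteq\Sigma^*$ such that, for every predictor $R$ with
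${\kslice{k}}\subseteq R\subseteq{\kply{k}}$, every monitor for $\pre{L}{R}$ uses
at least
\[
  \frac{\lfloor m/C\rfloor^{2k+1}\,(k+1)^{T-3}\,\Fib_{2k+1}^{\,X-6}}{k\,(T+2X)}
\]
bits.
\end{theorem}

\myparagraph{Overview}
The input lists a set of \emph{keys}, one record for each, and ends with a query
for one key. A witness must choose a record and interleave its $k+1$ segments
with the $k+1$ segments of the query. The specification compares one part of the
two keys, the order within threads compares a second part, and the sources of
reads compare a third. The last two comparisons are only inequalities, so we use
keys of equal weight to turn them into equalities.

\myparagraph{Letters}
Name the threads $A$, $S$, $Q$ and $D_1,\dots,D_{T-3}$, and call the $D_i$
\emph{data threads}. Reserve six locations $z_1,\dots,z_5,y$, and call the other
$X-6$ \emph{data locations}. The $z_i$ are never written in our inputs. We use the
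following letters.
\begin{itemize}
\item The letters $\inc$, $\zero$, $\#$, $\ts$, $\tp$ of thread $S$ are its reads
of $z_1,\dots,z_5$, respectively.
\item The letters $\inc$, $\zero$ of thread $Q$ are its reads of $z_1,z_2$, and
$\tq=\ev{Q,\wt(y)}$.
\item $\ta=\ev{A,\rd(z_1)}$, $d_i=\ev{D_i,\rd(z_1)}$ and $d_i'=\ev{D_i,\rd(y)}$.
\end{itemize}
Fix an integer $\mu\ge1$. For $0\le\alpha,\beta<\mu$ let
$[\alpha,\beta]=\inc^{\mu-\alpha}\,\zero\,\inc^{\beta}$. Applied to a counter
modulo $\mu$, this word tests that the value is $\alpha$ and leaves it at $\beta$.

\myparagraph{Keys}
A \emph{key} $c$ has three parts:
\begin{itemize}
\item values $a_0,\dots,a_{2k}\in\{0,\dots,\mu-1\}$, extended by
$a_{-1}=a_{2k+1}=0$;
\item values $b_1,\dots,b_{T-3}\in\{0,\dots,k\}$;
\item for each data location $x$, a family of pairwise disjoint nonempty intervals
of $\{0,\dots,k-1\}$.
\end{itemize}
An index $j$ is \emph{$x$-covered} if it lies in an interval of the family for
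$x$, and \emph{$x$-linked} if $j-1$ and $j$ lie in the same interval. The covered
and linked indices determine the family. The \emph{weight} of $c$ is
\[
  \sum_i(k-b_i)+\sum_x\big(|\{j: j\text{ is $x$-covered}\}|
  +|\{j: j\text{ is $x$-linked}\}|\big).
\]
There are $\Fib_{2k+1}$ families for each $x$, as counted in the proof of
Lemma~\ref{lem:summary}, and the weight takes at most $k(T+2X)$ values. So there
is a set $\mathcal K$ of keys of equal weight with
\begin{equation}\label{eq:keys}
  |\mathcal K|\ge
  \frac{\mu^{2k+1}\,(k+1)^{T-3}\,\Fib_{2k+1}^{\,X-6}}{k\,(T+2X)} .
\end{equation}

\myparagraph{Inputs}
For a key $c$ and $0\le j\le k$, the word $G_j(c)$ consists of, in this order:
\begin{enumerate}
\item $[a_{2j-1},a_{2j}]$, performed by $S$;
\item $\tp\,d_i$ for each $i$ with $b_i=j$;
\item for each data location $x$, the letter $\ev{S,\rd(x)}$ if $j\ge1$ and $j-1$
is not $x$-covered, and then $\ev{S,\wt(x)}$ if $j$ is not $x$-linked.
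\end{enumerate}
The word $H_j(c)$ consists of, in this order:
\begin{enumerate}
\item $[a_{2j},a_{2j+1}]$, performed by $Q$;
\item $d_i'$ for each $i$ with $b_i=j$;
\item for each data location $x$, the letter $\ev{Q,\rd(x)}$ if $j$ is
$x$-linked, and then $\ev{Q,\wt(x)}$ if $j$ is $x$-covered.
\end{enumerate}
The \emph{record} of $c$ is $\#\,G_0(c)\,\ts\cdots G_k(c)\,\ts$, and the
\emph{query} for $c$ is $v_c=H_0(c)\,\tq\cdots H_k(c)\,\tq$. For
$\mathcal S\subseteq\mathcal K$, let $u_{\mathcal S}$ be $\ta^k$ followed by the
records of the keys in $\mathcal S$, in some fixed order.

\myparagraph{Specification}
The language $L$ consists of the words of the form
\begin{equation}\label{eq:shape}
  J\;\#\,g_0\,\ts\;h_0\,\tq\;\cdot\;\ta\,g_1\,\ts\;h_1\,\tq\;\cdots\;
  \ta\,g_{\ell-1}\,\ts\;h_{\ell-1}\,\tq\;\cdot\;
  \ta\,g_\ell\,\ts\;J'\,h_\ell\,\tq\qquad(\ell\ge1)
\end{equation}
subject to the following conditions. The words $J$, $J'$ and $g_j$ use only
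letters of $S$ and of data threads, and no $g_j$ contains $\#$ or $\ts$. The words
$h_j$ use only letters of $Q$ and of data threads, and do not contain $\tq$.
Moreover:
\begin{enumerate}
\item[(L1)] every $\tp$ in a $g_j$ is immediately followed by a letter of a data
thread;
\item[(L2)] in $g_0h_0g_1h_1\cdots g_\ell h_\ell$, the number of letters $\inc$
before each letter $\zero$ is a multiple of $\mu$, where the letters of $S$ and
$Q$ are counted together.
\end{enumerate}

\begin{lemma}\label{lem:dfa}
$L$ is accepted by a DFA with at most $C\mu$ states, for an absolute constant $C$.
\end{lemma}

\begin{lemma}\label{lem:yes}
If $c\in\mathcal S\subseteq\mathcal K$, then
$u_{\mathcal S}v_c\in\pre{L}{\kslice{k}}$.
\end{lemma}

\begin{lemma}\label{lem:no}
If $\mathcal S\subseteq\mathcal K$, $c'\in\mathcal K$ and
$u_{\mathcal S}v_{c'}\in\pre{L}{\kply{k}}$, then $c'\in\mathcal S$.
\end{lemma}

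\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $C$ from Lemma~\ref{lem:dfa} and $\mu=\lfloor m/C\rfloor$. By
Lemmas~\ref{lem:yes} and~\ref{lem:no}, $u_{\mathcal S}v_c\in\pre{L}{R}$ if and
only if $c\in\mathcal S$. A monitor must therefore reach different states on the
$2^{|\mathcal K|}$ words $u_{\mathcal S}$. Now apply~\eqref{eq:keys}.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $s(k,m,T,X)$ be the number of bits needed for predictive monitoring modulo
$\kply{k}$, in the worst case over specifications with at most $m$ states. For
fixed $k\ge1$, $T\ge3$ and $X\ge6$ we have $s=\Theta(m^{2k+1})$. As
$\min\{k,m,T,X\}\to\infty$,
\[
  \log s=(1+o(1))\,\big(2k\log m+T\log k+2kX\log\phi\big).
\]
Both statements also hold for $\kslice{k}$, and they hold whether specifications
are DFAs or NFAs.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower} with
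$\phi^{n-2}\le\Fib_n\le\phi^{n-1}$. The logarithm of each bound differs from the
displayed sum by $O(k+\log m+T+X\log k)$, which is of lower order.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Post-images}

Post-images under slices need not be regular~\cite{FM26}. Ply gives a reason: the
run $a^nb^n$ is a $1$-sliced reordering of $(ab)^n$, but the reverse pair has ply
$n-1$. Bounding ply in both directions is exactly what is needed. Write
$\sigma\ksym{k}\rho$ if $\sigma\kply{k}\rho$ and $\rho\kply{k}\sigma$. These
predictors are symmetric, and their union is $\rfeq$.

\begin{corollary}
Both images of every tagged regular language under $\ksym{k}$ are regular. Every
predictor with this property is contained in $\ksym{k}$ for some $k$.
\end{corollary}

\begin{proof}
For the second claim, apply Theorem~\ref{thm:converse} to the predictor and to its
inverse. For the first, the two images coincide by symmetry. Given $L$, let $L'$
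consist of the words whose $\Gamma$-part is in $L$ and whose $\Gamma_0$-part is in
$\Sch(\kply{k})$. Let $K$ consist of the words in $\pre{L'}{\kply{k}}$ whose
$\Gamma_0$-part is in $\Lnext$. Both languages are regular by
Theorem~\ref{thm:upper}.

Suppose that a word of $K$ has $\Gamma$-part $\sigma$, and that its witness has
$\Gamma$-part $\rho\in L$. The $\Gamma_0$-tags on $\rho$ form the schedule of some
pair $\rho\kply{k}\sigma'$, and $\sigma'=\sigma$ by Lemma~\ref{lem:unique}. So
$\sigma\ksym{k}\rho$. Conversely, if $\sigma\ksym{k}\rho$ and $\rho\in L$, then
tagging each event of $\sigma$ with the thread of the next one, and the last with
$\bot$, gives a word of $K$. Hence $\pre{L}{\ksym{k}}$ is the set of
$\Gamma$-parts of words of $K$.
\end{proof}

\subsection{Specifications without tags}\label{sec:untagged}

The bound on ply in Theorem~\ref{thm:converse} fails if only untagged
specifications are considered. Let $a,b$ be reads by different threads, and let
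$R$ consist of the pairs $\big((ab)^ia^j,\;a^j(ab)^i\big)$. For an NFA accepting
$L$, the set $\pre{L}{R}$ is a union over its states $r$ of products $L_r'L_r$.
Here $L_r\subseteq a^*$ contains the words that lead from an initial state to $r$,
and $L_r'\subseteq(ab)^*$ contains those that lead from $r$ to a final state. So
$\pre{L}{R}$ is regular. Yet the pair with $i=j$ has ply at least $i$.

This predictor exploits the fact that different events look alike. A closure
property rules that out. Fix a location $z$. Say that $R$ is \emph{closed under
padding} if, whenever $(\sigma,\rho)\in R$ does not access $z$, the pair stays in
$R$ after each event is followed by some reads of $z$ by its own thread. The
number of reads may depend on the event but is the same in both runs. Reads-from
equivalence, trace equivalence and $\kslice{k}$ all have this property.

\begin{proposition}
Suppose that $R$ is closed under padding and that $\pre{L}{R}$ is regular for
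every regular $L\subseteq\Sigma^*$. Then the pairs of $R$ that do not access $z$
have bounded ply.
\end{proposition}

\begin{proof}
Number the tags in $\Gamma_0$. On tagged letters that do not access $z$, define a
homomorphism $\eta$ by $\eta(e,\gamma)=e\,\ev{t,\rd(z)}^{\gamma}$, where $t$ is the
thread of $e$. It is injective and commutes with projections on threads. Let $L$
be the image under $\eta$ of the words of $\Lnext$ that do not access $z$. Then
$K=\eta^{-1}(\pre{L}{R})$ is regular.

By closure under padding, $K$ contains the schedule of every pair of $R$ that does
not access $z$. Conversely, if $\eta(w)\rfeq\eta(w')$, then $w$ and $w'$ have the
same tagged projections, and erasing the reads of $z$ gives $w\rfeq w'$. So
$K\subseteq\Sch(\rfeq)$, and Lemma~\ref{lem:bounded} applies.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is that of Farzan and Mathur~\cite{FM26}, from which we take the
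model, the problem and the connection between slices and drops. Our automaton
also follows their separation of consistency from membership. Their space lower
bounds concern other predictors, such as those containing trace equivalence, and
post-images under slices. They give none for pre-images under a fixed number of
slices.

In trace theory, Hashiguchi~\cite{Has91} obtained regularity of trace closures
from a bound on the number of pieces into which a prefix is scattered. Maarand and
Uustalu~\cite{MU19} introduced a uniform version of this rank, in which one
witness serves all prefixes. Up to an additive constant it counts the same thing
as ply. They show that finite uniform rank yields a finite automaton for the
trace closure, and that star-connected languages have finite uniform rank. It
follows from their theorem that, for each star-connected specification, some
fixed ply gives every prediction that trace equivalence gives. The star-connected
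language in Proposition~\ref{prop:sep} shows that slices lack this property. Their
rank is an attribute of a language under a fixed independence relation. We use ply
as an attribute of a predictor, for all regular languages and under reads-from
constraints.

Our constructions are a variant of the insertion encoding of permutations of
Albert, Linton and Ru\v{s}kuc~\cite{ALR05}, with holes in the role of their slots.
Our labels are crossing sequences~\cite{Hen65}, and the improvement from
$m^{(k+1)m}$ to $m^{2k+1}$ in the upper bound is due to that standard device. The
summaries are in the spirit of the view windows of Bingham, Condon and
Hu~\cite{BCH03}, which retain bounded information about a history in order to
verify sequential consistency. The bare regularity statement in
Theorem~\ref{thm:upper} could also be derived from the theory of MSO transductions
and streaming string transducers~\cite{EH01,AD11}. The direct construction is what
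gives the state count that Theorem~\ref{thm:lower} matches.

Carrying tags along with events is akin to the origin semantics of transducers, for
which Boja\'nczyk~\cite{Boj14} gave a machine-independent characterization of
regular functions. Yaghoubi et al.~\cite{YBLS26} study regularity of functions
through communication protocols. Theorem~\ref{thm:converse} concerns arbitrary
relations and relies on each thread staying in order. A schedule stores a walk on
the threads as one list of instructions per thread, as in the stack representation
of Diaconis and Fulton~\cite{DF91}. Finally, Amarilli, Labbe and
Paperman~\cite{ALP26} study membership in a regular language when the letters
arrive out of order together with their positions, so that no search is involved.
The fooling set in Proposition~\ref{prop:fooling} resembles theirs for
$\Sigma^*aa\Sigma^*$, and Lemma~\ref{lem:unique} is what makes it work when the
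reordering can be chosen.

\section{Conclusion and Future Work}\label{sec:conclusion}

Constant-space predictive monitoring of all regular specifications extends from
boundedly many slices to bounded ply, at the same worst-case cost in the sense of
Corollary~\ref{cor:tight}. For tagged specifications and length-preserving
predictors, it extends no further.

Several questions remain. Our upper and lower bounds differ by a factor
$T\cdot2^{O(k+X\log(k+1))}$. The lower bound uses a specification built for the
purpose, so particular specifications such as data races may have much smaller
monitors. We have not treated reorderings that discard events, and we have not
measured how much ply is needed to expose bugs in real programs.

\appendix

\section{Proofs from Section~\ref{sec:upper}}

In a construction with result $\rho$, every hole has a \emph{filling}, defined
backwards from the end. A deleted hole and a hole of $\tau_n$ have empty fillings.
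A hole that is split with $e$ has filling $H'eH''$, where $H'$ and $H''$ are the
fillings of the two new holes. Replacing the holes of any $\tau_i$ by their
fillings gives $\rho$, and these fillings consist of the events
$e_{i+1},\dots,e_n$.

\begin{proof}[Proof of Lemma~\ref{lem:construction}]
Suppose that $\rho$ is the result of a $k$-bounded construction. If a drop $(f,g)$
crosses the cut after $e_i$, then $f$ ends the filling of a hole of $\tau_i$ other
than the last. There are at most $k$ such holes, so $\ply(\sigma,\rho)\le k$.

Conversely, suppose that $\ply(\sigma,\rho)\le k$. For each $i$ there is a unique
factorization $\rho=B_0H_0\cdots B_dH_d$ in which the $B_j$ consist of events among
$e_1,\dots,e_i$, the $H_j$ consist of the other events, and all factors except
possibly $B_0$ and $H_d$ are nonempty. Exactly $d$ drops cross the cut after
$e_i$, so $d\le k$. Let $\tau_i=B_0\Box\cdots B_d\Box$. Then $\tau_0=\Box$ and
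$\tau_n=\rho\,\Box$. Suppose that $H_j=H'e_{i+1}H''$. Split hole $j$ with
$e_{i+1}$, delete the left new hole if $H'$ is empty, and delete the right one if
$H''$ is empty and $j<d$. This yields $\tau_{i+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:legal}]
Let $\rho$ be the result, let $\sigma_i=e_1\cdots e_i$, and let $\rho_i$ be
$\tau_i$ with its holes erased. Then $\rho_i$ is the restriction of $\rho$ to the
events of $\sigma_i$. If $\rho$ is consistent with $\sigma$, then every $\rho_i$ is
consistent with $\sigma_i$. Indeed, the source of a read of $\sigma_i$ lies in
$\sigma_i$, and erasing other events from $\rho$ leaves it the nearest earlier
write. Orphans remain orphans, and threads stay in order.

It therefore suffices to show the following: if $\rho_{i-1}$ is consistent with
$\sigma_{i-1}$, then $\rho_i$ is consistent with $\sigma_i$ if and only if the
split with $e_i=\ev{t,op(x)}$ is legal.

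The event $e_i$ is the last of thread $t$ in $\sigma_i$, so threads stay in order
exactly when the hole is in $O_t$. If $e_i$ is a read, it changes no other source.
It must read from the last write to $x$ in $\sigma_{i-1}$, or be an orphan if there
is none, and this holds exactly when the hole is in $V_x$. If $e_i$ is a write, no
read of $\sigma_i$ has it as source, so we need that it becomes the source of no
read in $\rho_i$. This holds exactly when the first access to $x$ on its right is a
write or does not exist, that is, when the hole is in a free $x$-zone.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:summary}]
Deleting a hole moves no event, so the rule for deletion is correct. Consider a
legal split with $e=\ev{t,op(x)}$. Only $O_t$, $V_x$ and $Z_x$ can be affected
beyond inheritance. The old hole had no event of $t$ on its right, so $e$ is now
the rightmost event of $t$. This proves (U1).

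Let $Z$ be the old $x$-zone of the hole, with both new holes in place of it. The
event $e$ divides $Z$ into the zones $Z\setminus\Right$ and $Z\cap\Right$. The
first is free exactly when $e$ is a write, and the second exactly when $Z$ was
free. Every other zone keeps the first access to $x$ on its right. This proves the
updates of $Z_x$ in (U2) and (U3). A read does not change $V_x$. If $e$ is a write,
then $Z$ was free, so the next access to $x$ after $e$, if any, is a write. The
holes whose nearest write to $x$ on the left is $e$ are thus exactly those of
$Z\cap\Right$.

We turn to the count. Each $O_t$ is a nonempty suffix of the list of holes, which
gives $h$ choices. Each $V_x$ is an interval, possibly empty, which gives
$1+\binom{h+1}{2}$ choices. Each $Z_x$ is a family of pairwise disjoint nonempty
intervals. Encode such a family by $2h-1$ bits, which stand alternately for the
holes and for the gaps between neighbouring holes. A hole gets $1$ if it lies in
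no interval, and a gap gets $1$ if its two holes lie in the same interval. This is
a bijection onto the strings of length $2h-1$ without two adjacent ones, and there
are $\Fib_{2h+1}$ of these.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:labels}]
Given an accepting labelling, the following invariant holds for every template:
$\aut$ can read $B_0$ from an initial state to $p_0$, and each later $B_j$ from
$q_{j-1}$ to $p_j$. It holds for $\tau_0$ by (M1). A split adds the one-letter path
of (M2), and a deletion joins two paths by (M3). By (M4), the paths for $\tau_n$
join into an accepting path on the result.

Conversely, fix an accepting path of $\aut$ on the result. Label each hole with the
states of this path just before and just after its filling, omitting the second
state for the last hole. Rules (M1) and (M2) hold by the definition of fillings.
Rules (M3) and (M4) hold because the holes concerned have empty fillings.
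\end{proof}

\section{Proofs from Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:dfa}]
The DFA stores a counter modulo $\mu$ for (L2) and one bit for (L1). It also stores
which kind of factor of~\eqref{eq:shape} it is reading, whether it has seen a
letter of $Q$, and whether it has seen $\ta$. It does not store $j$.

Two boundaries in~\eqref{eq:shape} are not marked, and both can be found
deterministically. First, the displayed $\#$ is the last $\#$ before the first
letter of $Q$. Until that letter, the DFA treats every $\#$ as the displayed one
and resets the counter. If (L1) or (L2) fails in this phase, or if $S$ continues
after the following $\ts$, the DFA returns to reading $J$. Second, after a later
$\ts$ it skips letters of data threads. A letter of $Q$ then belongs to some $h_j$,
while a letter of $S$ belongs to $J'$ and commits the DFA to the last block. The
number of states is at most a constant times $\mu$.
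\end{proof}

The next two proofs use the sources of reads in $\sigma=u_{\mathcal S}v_c$. A read
of a data location $x$ in $G_j$ reads from the write in $G_{j-1}$ of the same
record. That write exists because $j-1$ is not $x$-covered, and so not $x$-linked.
A read of $x$ in $H_j$ reads from the write in $H_{j-1}$, which exists because $j$
is $x$-linked, and so $j-1$ is $x$-covered. A letter $d_i'$ in $H_j$ reads from the
$\tq$ that ends $H_{j-1}$, or is an orphan if $j=0$. All other reads are orphans in
every permutation.

\begin{proof}[Proof of Lemma~\ref{lem:yes}]
Assign the events of $\sigma=u_{\mathcal S}v_c$ to slices $0,\dots,k$ as follows.
\begin{itemize}
\item The $j$th $\ta$ goes to slice $j$, for $1\le j\le k$.
\item The records before that of $c$, and the $\#$ of $c$, go to slice $0$.
\item The factors $G_j(c)\,\ts$ and $H_j(c)\,\tq$ go to slice $j$.
\item In the records after that of $c$, the events of $S$ go to slice $k$, and the
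events of $D_i$ go to slice $b_i$, where $b_i$ is taken from $c$.
\end{itemize}
Let $\rho$ be the concatenation of the slices. It has the form~\eqref{eq:shape}
with $\ell=k$ and $g_j=G_j(c)$, and $h_j$ is $H_j(c)$, possibly preceded by letters
of data threads. Condition (L1) holds by the definition of $G_j$. Condition (L2)
holds because the counter instructions form the chain
$[0,a_0][a_0,a_1]\cdots[a_{2k},0]$. So $\rho\in L$.

It remains to check consistency. Each thread visits the slices in nondecreasing
order, so it stays in order. Each $d_i'$ keeps its position relative to the letters
$\tq$. In a record other than that of $c$, the events of $S$ are not interrupted by
events of $Q$, so their reads keep their sources. A read of $x$ in $G_j(c)$ is
separated from its source by $H_{j-1}(c)$, which does not write $x$ because $j-1$
is not $x$-covered. A read of $x$ in $H_j(c)$ occurs only if $j$ is $x$-linked.
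Then $j<k$, so $J'$ does not intervene, and $G_j(c)$ does not write $x$. Hence
$\sigma\kslice{k}\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:no}]
Let $\sigma=u_{\mathcal S}v_{c'}$ and $\sigma\kply{k}\rho$, where $\rho$ has the
form~\eqref{eq:shape}. There are $k$ letters $\ta$, so $\ell=k$. Thread $Q$ stays
in order, so its events in $h_j$ are those of $H_j(c')$. The displayed $\#$ begins
the record of some $c\in\mathcal S$. Thread $S$ stays in order, so its events in
$g_j$ are those of $G_j(c)$. We show that $c=c'$, using primes for the components
of $c'$.

\emph{The counter.} The counter instructions in $g_0h_0\cdots g_kh_k$ are
\[
  [0,a_0]\,[a_0',a_1']\,[a_1,a_2]\,[a_2',a_3']\cdots[a_{2k-1},a_{2k}]\,[a_{2k}',0].
\]
By (L2), $a_j=a_j'$ for all $j$.

\emph{No drop ends in a record.} Each $\ta$ immediately follows a $\tq$ in $\rho$.
These $k$ drops cross every cut of $\sigma$ that lies after $\ta^k$ and before the
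query. A drop $(f,g)$ with $g$ in a record would also cross one such cut, namely
the cut just after $g$. This would give ply at least $k+1$. Hence, in $\rho$, the
immediate predecessor of an event of a record also precedes that event in $\sigma$.

\emph{The data threads.} Fix $i$, and let $j=b_i$. Consider the factor $\tp\,d_i$
of $G_j(c)$, and let $f$ be the next event of $S$, which lies in the same record.
In $\rho$, both this $\tp$ and $f$ lie in $g_j\ts$. Between them there are only
events of data threads, and by (L1) there is at least one.

Walk backwards in $\rho$ from $f$ to $\tp$. An event of a data thread that precedes
an event of a record in $\sigma$ is itself in a record. So, by the previous
paragraph, every step of the walk also goes backwards in $\sigma$. The events
between $\tp$ and $f$ in $\rho$ thus lie between them in $\sigma$, where the only
event is $d_i$. Hence this $d_i$ lies in $g_{b_i}$.

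The event $d_i'$ of the query follows this $d_i$ in its thread. To keep its source,
or to remain an orphan, it must precede the $\tq$ that follows $h_{b_i'}$.
Therefore $b_i\le b_i'$.

\emph{The data locations.} Suppose that $j$ is $x$-covered in $c'$ but not in $c$.
Then $j<k$, and the write to $x$ in $h_j$ lies between the read of $x$ in $g_{j+1}$
and its source in $g_j$. This contradicts consistency. Suppose next that $j$ is
$x$-linked in $c'$ but not in $c$. Then the write to $x$ in $g_j$ lies between the
read of $x$ in $h_j$ and its source in $h_{j-1}$, again a contradiction. So every
index that is covered or linked in $c'$ is so in $c$.

\emph{Conclusion.} Each summand in the weight of $c'$ is at most the corresponding
summand for $c$. The two weights are equal, so $b_i=b_i'$ for all $i$, and the two
keys have the same covered and linked indices for every $x$. Hence
$c'=c\in\mathcal S$.
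\end{proof}

\end{document}
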